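\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\mathop{\rm tr}}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Mean and Variance Formulas\\ for Adjusted Cross Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe's adjusted cross validation combines the leave-one-out and hold-out cross validations. After centering and rescaling, it is asymptotically unbiased for the Bayesian generalization error. In a regular model with an equal split of the sample, its asymptotic variance is half that of the leave-one-out error. The known proof rests on the asymptotic expansions of singular learning theory.

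We prove these results from the definitions, under the standard assumptions of that theory: a compact parameter set, an analytic model with eighth moments, and a relatively finite variance. The proof uses one bound on the posterior density, Taylor's formula, and one integration by parts. No central limit theorem is needed, and resolution of singularities is quoted only for singular models.
\end{abstract}

\section{Introduction}

When the information source is unknown, a statistical model and a prior distribution are often evaluated by leave-one-out cross validation. Its error has asymptotically the same mean as the generalization error, but the two fluctuate in opposite directions \cite{W2010}. For this reason Watanabe \cite{W2022} proposed an adjusted cross validation. He showed that it keeps the correct mean in regular and singular cases, and he computed its variance in the regular case. This is the new result of \cite{W2022}, whose other two parts review earlier theory.

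The only proof known to us is the original one. It starts from expansions of the losses taken from \cite{W2010} and from Theorems 6 and 14 of \cite{W2018}, and it adds an expansion of the hold-out loss by the same method. Most of the work lies in these expansions. In the singular case they require the asymptotics of the state density, a renormalized posterior distribution, and convergence to a Gaussian process \cite{W2009,Wreview}. In this paper we assume none of these results. Under the assumptions of \cite{W2010}, recalled in section \ref{sec:frame}, the proof has three steps.

First, the posterior density is bounded in terms of a single random variable $Y$ with bounded eighth moment. This controls every remainder in mean square.

Second, Taylor's formula in the weight of one observation reduces the sum of the cross validation and generalization errors to a single posterior average. Once this average is known to converge, the mean of each error follows from the symmetry of the sample. The hold-out part needs no expansion of its own, because it is a sum of conditionally independent terms.

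Third, that posterior average is evaluated. In the regular case only the posterior mean and covariance are needed, and they also give the variances. In the singular case we integrate by parts at finite sample size.

Several ingredients are borrowed. The generating function in the second step is Watanabe's \cite{W2010}, and Kariya \cite{Kariya} also expands it at both endpoints. The normal crossing form of the log density ratio, the use of power series and of the empirical process to bound posterior moments, and the use of the symmetry of the sample come from \cite{W2009,W2010,W2018}. Our integration by parts is a finite-sample version of Watanabe's identity for the renormalized posterior \cite[eq.(51)]{Wreview}. The contribution here is to show that these elementary steps suffice without the limit theory.

In section \ref{sec:frame}, we state the theorem. In section \ref{sec:cv}, it is reduced to three properties of the model. Sections \ref{sec:reg} and \ref{sec:sing} complete the proof in the regular and singular cases. Section \ref{sec:disc} compares the two proofs and adds a variance inequality for singular models, and section \ref{sec:conc} concludes.

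\section{Mathematical Framework}\label{sec:frame}

In this section, we define the losses and state the theorem.

Let $X,X_1,X_2,\dots$ be independent with density $q(x)$, and let $X^n=(X_1,\dots,X_n)$. A model $p(x|\theta)$ and a prior density $\pi(\theta)$ on $\Theta\subset\RR^d$ give the posterior predictive density $p(x|X^n)$. Let $\theta_0$ minimize $L(\theta)=-\EE[\log p(X|\theta)]$, and put $L_0=L(\theta_0)$ and $L_{0,n}=-\frac1n\sum_{i}\log p(X_i|\theta_0)$. We do not assume that $q$ is realizable by the model. Define
\[
f(x,\theta)=\log\frac{p(x|\theta_0)}{p(x|\theta)},\qquad
K(\theta)=\EE[f(X,\theta)],\qquad
K_n(\theta)=\frac1n\sum_{i=1}^n f(X_i,\theta).
\]
The symbols $\EE_X$ and $\VV_X$ denote the mean and variance over $X$ alone, and $\|\cdot\|_p$ is the $L^p$ norm. The letter $c$ denotes positive constants that depend on neither $n$ nor the sample.

\vskip3mm\noindent{\bf Assumptions.}
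The paper \cite{W2022} leaves its technical conditions to the works it cites. We use those of \cite[section 2.3]{W2010}.
\begin{itemize}
\item[(A1)] The set $\Theta$ is compact and is defined by analytic inequalities $\pi_1\ge0,\dots,\pi_l\ge0$. The prior is an analytic function $\pi_0\ge0$ times a positive smooth function.
\item[(A2)] Near each point of $\Theta$, $f(\cdot,\theta)$ is a power series in $\theta$ that converges absolutely in $L^8(q)$.
\item[(A3)] $\EE[f(X,\theta)^2]\le cK(\theta)$ on $\Theta$.
\end{itemize}
The real log canonical threshold $\lambda$ is minus the largest pole of $\zeta(z)=\int K^z\pi\,d\theta$. As in \cite{W2022}, it is assumed that $0<\lambda<\infty$, and we exclude the degenerate case in which $K$ or some $\pi_j$ vanishes on an open set.

In the \emph{regular case}, $\theta_0$ is unique and interior to $\Theta$, $\pi(\theta_0)>0$, and $J=\nabla^2L(\theta_0)$ is positive definite. We then write $s(x)=\nabla\log p(x|\theta_0)$ and $I=\EE[s(X)s(X)^T]$.

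\vskip3mm\noindent{\bf Definition of the losses.}
Let $n=n_1+n_2$ with $n_1,n_2\ge1$, and put $\alpha=n_1/n$ and $\beta=n_2/n$. The generalization loss and the leave-one-out, hold-out, and adjusted cross validations are
\begin{align*}
G_n&=-\EE_X[\log p(X|X^n)],&
C_n&=-\frac1n\sum_{i=1}^n\log p(X_i|X^n\setminus X_i),\\
H_{n_2}&=-\frac1{n_2}\sum_{i=n_1+1}^n\log p(X_i|X^{n_1}),&
A_n&=\alpha C_{n_1}+\beta H_{n_2}.
\end{align*}
We use the centered and rescaled quantities
\[
\Gamma_n=n(G_n-L_0),\qquad U_n=n(C_n-L_{0,n}),\qquad B_n=\frac{n_1}{n}(A_n-L_{0,n}).
\]

\begin{theorem}[Watanabe \cite{W2010,W2022}]
Assume {\rm(A1)--(A3)} and let $n_1\to\infty$.
\begin{itemize}
\item[\rm(i)] Each of $\EE[B_n]$, $\EE[C_n-L_{0,n}]$, and $\EE[G_n-L_0]$ equals $\lambda/n+o(1/n)$.
\item[\rm(ii)] $U_n+\Gamma_n\to2\lambda$ in $L^2$, whereas
${\rm Cov}(nB_n,\Gamma_{n_1})=(\beta-\alpha)\VV[\Gamma_{n_1}]+o(1)$.
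\item[\rm(iii)] In the regular case, $\lambda=d/2$ and
\begin{align*}
\VV[C_n-L_{0,n}]&=\frac{1}{2n^2}\tr((IJ^{-1})^2)+o(n^{-2}),\\
\VV[B_n]&=\frac{n_1^2+n_2^2}{2n^4}\tr((IJ^{-1})^2)+o(n^{-2}).
\end{align*}
The last leading term is smallest at $n_1=n_2$, where it is half the preceding one.
\end{itemize}
\end{theorem}

\noindent{\bf Note.}
Part (ii) makes precise the statement in \cite{W2022} that the inverse correlation disappears. It does so for $n_1\le n_2$, and it is only reduced for $n_1>n_2$. Also, the common mean in the regular case is $d/(2n)$, not $\tr(IJ^{-1})/(2n)$ as printed in the remark in \cite[section 3.3]{W2022}.

\section{Cross Validation and Generalization Loss}\label{sec:cv}

In this section, we derive (i) and (ii) from three properties of the model.

We may replace $(\Theta,\pi\,d\theta)$ by any probability space $({\cal U},\mu)$ with a map to $\Theta$ that carries $\mu$ to the prior, since this changes no posterior average. Let $\av{\cdot}$ and $V(\cdot)$ be the mean and variance under the posterior, which is proportional to $e^{-nK_n}d\mu$. Write $f(x)$ for $f(x,\cdot)$, and put $Z(t)=\int e^{-tK}d\mu$. The three properties are as follows.
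\begin{itemize}
\item[(P1)] $f(x)=\sum_ja_j(x)\phi_j$, where the $\phi_j$ are functions on ${\cal U}$ with $|\phi_j|\le\sqrt K$, and $\sum_j\|a_j\|_8<\infty$.
\item[(P2)] $Z(n/4)\le cZ(2n)$.
\item[(P3)] $\av{nK+nK_n}\to2\lambda$ in probability.
\end{itemize}
They are proved in sections \ref{sec:reg} and \ref{sec:sing}. By Fubini's theorem we may identify $f$ with its series. Subsections \ref{sub:mom} and \ref{sub:loo} use only (P1) and (P2).

\subsection{Posterior Moments}\label{sub:mom}

Let $\nu_n(a)=n^{-1/2}\sum_i\{a(X_i)-\EE[a(X)]\}$. The Marcinkiewicz--Zygmund inequality \cite{MZ} gives $\|\nu_n(a)\|_p\le c_p\|a\|_p$ for $p\ge2$. Put
\[
r=\sqrt{nK},\qquad M(x)=\sum_j|a_j(x)|,\qquad
Y=1+\sum_j|\nu_n(a_j)|+\max_{i\le n}\frac{M(X_i)}{\sqrt n}.
\]
Then $\|Y\|_8\le c$, because the last term has eighth moment at most $n^{-3}\|M\|_8^8$. We write $S_n\simeq S'_n$ if $\|S_n-S'_n\|_2\to0$. Since $Y^2$ is bounded in $L^4$,
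\begin{equation}\label{eq:ui}
|S_n|\le cY^2\ \mbox{ and }\ S_n\to0\mbox{ in probability}\quad\Longrightarrow\quad S_n\simeq0.
\end{equation}

Fix $i\le n$ and put $f_i=f(X_i)$. For $|t|\le1$, let $\av{\cdot}_t$ and $V_t(\cdot)$ refer to the probability measure proportional to $e^{-nK_n+tf_i}d\mu$. Thus $t=0$ gives the posterior, and $t=1$ leaves $X_i$ out. By (P1),
\[
|nK_n-tf_i-r^2|\le Yr\le(Y^2+r^2)/2,
\]
so that
\begin{equation}\label{eq:dens}
e^{-Y^2/2}e^{-2r^2}\le e^{-nK_n+tf_i}\le e^{Y^2/2}e^{-r^2/2}.
\end{equation}

\begin{lemma}\label{lem:mom}
Let $p>0$, $|t|\le1$, and $\delta_i=\min\{1,YM(X_i)/\sqrt n\}$. Then $\av{r^p}_t\le c_pY^p$. If $|\psi|\le r^p$, then $|\av{\psi}_t-\av{\psi}|\le c_pY^p\delta_i$.
\end{lemma}

\begin{proof}
By eq.(\ref{eq:dens}) and (P2), $\av{e^{r^2/4-Y^2}}_t\le Z(n/4)/Z(2n)\le c$. Considering $r\le4Y$ and $r>4Y$ separately gives $r^p\le c_p(Y^p+e^{r^2/4-Y^2})$. This proves the first claim. Hence $|\av{\psi}_t|\le c_pY^p$, and the derivative $\av{\psi f_i}_t-\av{\psi}_t\av{f_i}_t$ of $\av{\psi}_t$ is bounded by $c_pY^{p+1}M(X_i)/\sqrt n$. These two bounds give the second claim.
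\end{proof}

\subsection{Leaving One Observation Out}\label{sub:loo}

Put
\[
\ell_n(x)=\log\frac{p(x|\theta_0)}{p(x|X^n)},\qquad
\sigma_n^2=n\EE\bigl[\VV_X[\ell_n(X)]\bigr],\qquad
Q_n=n\EE_X[V(f(X))].
\]

\begin{lemma}\label{lem:loo}
We have
\[
U_n\simeq\av{nK_n}+\tfrac12Q_n,\qquad
\Gamma_n\simeq\av{nK}-\tfrac12Q_n,\qquad
\Gamma_{n-1}\simeq\Gamma_n,
\]
and these variables are bounded in $L^2$. Moreover, $\sigma_n^2=n\EE\bigl[\VV_X[\av{f(X)}]\bigr]+o(1)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:mom} to $nK$, to $\sqrt nf(x)/M(x)$, and to the square of the latter. This gives
\begin{equation}\label{eq:stab}
|\av{nK}_t-\av{nK}|\le cY^2\delta_i,\qquad
n|V_t(f(x))-V(f(x))|\le cM(x)^2Y^2\delta_i.
\end{equation}
The right sides tend to zero in $L^2$, even for $x=X_i$. Indeed,
\[
\|(1+M(X_i)^2)Y^2\delta_i\|_2\le\|Y\|_8^2\,\|(1+M(X_1)^2)\delta_1\|_4\to0
\]
by dominated convergence, since $\delta_1\le1$ and $\delta_1\to0$ in probability.

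Let $\kappa_i(t)=\log\av{e^{tf_i}}$. Then $\kappa_i(0)=0$, $\kappa_i'(t)=\av{f_i}_t$, and $\kappa_i''(t)=V_t(f_i)$. Also $\kappa_i(1)=\log\{p(X_i|\theta_0)/p(X_i|X^n\setminus X_i)\}$, so $U_n=\sum_i\kappa_i(1)$. Taylor's formula at $0$ and at $1$ gives $t',t''\in[0,1]$ with
\begin{equation}\label{eq:taylor}
\kappa_i(1)=\av{f_i}+\tfrac12V_{t'}(f_i)=\av{f_i}_1-\tfrac12V_{t''}(f_i).
\end{equation}

Summing the first expression and using eq.(\ref{eq:stab}), we get $U_n\simeq\av{nK_n}+\frac12\sum_iV(f_i)$. The posterior covariance of $\phi_j$ and $\phi_k$ is at most $\av{K}\le cY^2/n$ in absolute value. Expanding $V$ by (P1) therefore gives
\[
\Bigl|\sum_iV(f_i)-Q_n\Bigr|\le\frac{cY^2}{\sqrt n}\sum_{j,k}|\nu_n(a_ja_k)|\simeq0,
\]
because the double sum is bounded in $L^4$. This proves the first relation.

Now take $i=n$ in the second expression of eq.(\ref{eq:taylor}). Here $\kappa_n(1)=\ell_{n-1}(X_n)$, and $\av{\cdot}_1$ is the posterior given $X^{n-1}$. Multiply by $n$, replace $V_{t''}$ by $V_1$ using eq.(\ref{eq:stab}), and integrate over $X_n$, which is a contraction of $L^2$. With $R_n=\av{nK}-\frac12Q_n$, the result is
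\[
\frac{n}{n-1}\Gamma_{n-1}\simeq\av{nK}_1-\frac n2\EE_X[V_1(f(X))]=\frac{n}{n-1}R_{n-1}.
\]
The middle expression is $\simeq R_n$ by eq.(\ref{eq:stab}). Since $\av{nK}$, $|\av{nK_n}|$, and $Q_n$ are at most $cY^2$, the second and third relations and the $L^2$ bounds follow.

Finally, $\sqrt nV_{t''}(f_n)\le cM(X_n)^2Y^2/\sqrt n\simeq0$. So eq.(\ref{eq:taylor}) gives $\sqrt n\,\ell_{n-1}(X_n)\simeq\sqrt n\av{f_n}_1$, and the right side is bounded in $L^2$. Centering both sides in $X_n$ and taking norms gives the formula for $\sigma_{n-1}^2$.
\end{proof}

\subsection{Adjusted Cross Validation}

We now prove (i) and (ii). When the first two relations of Lemma \ref{lem:loo} are added, $Q_n$ cancels. By (P3) and eq.(\ref{eq:ui}),
\begin{equation}\label{eq:sum}
U_n+\Gamma_n\simeq\av{nK+nK_n}\simeq2\lambda.
\end{equation}
By the symmetry of the sample, $\EE[U_n]=\frac n{n-1}\EE[\Gamma_{n-1}]=\EE[\Gamma_n]+o(1)$. Hence both means tend to $\lambda$.

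By the definition of $A_n$,
\[
nB_n=\alpha U_{n_1}+\alpha\sum_{i=n_1+1}^n\ell_{n_1}(X_i).
\]
Given $X^{n_1}$, the $n_2$ summands are independent with mean $\Gamma_{n_1}/n_1$. Therefore
\[
\EE[nB_n|X^{n_1}]=\alpha U_{n_1}+\beta\Gamma_{n_1}\simeq2\alpha\lambda+(\beta-\alpha)\Gamma_{n_1}.
\]
This gives $\EE[nB_n]\to\lambda$ and the covariance formula, which completes (i) and (ii). The conditional variance has mean $\alpha^2n_2\sigma_{n_1}^2/n_1=\alpha\beta\sigma_{n_1}^2$, so
\begin{equation}\label{eq:var}
n^2\VV[B_n]=(\beta-\alpha)^2\VV[\Gamma_{n_1}]+\alpha\beta\,\sigma_{n_1}^2+o(1).
\end{equation}

\noindent{\bf Remark.}
The other two estimators compared with $B_n$ in \cite[section 3.1]{W2022} are covered as well. For the rescaled hold-out error, the same conditioning gives the mean $\lambda/n+o(1/n)$, and it replaces the right side of eq.(\ref{eq:var}) by $\VV[\Gamma_{n_1}]+(\alpha/\beta)\sigma_{n_1}^2$, which is termwise at least as large. The widely applicable information criterion $W_n$ satisfies $n(W_n-L_{0,n})=\sum_i\{V(f_i)-\kappa_i(-1)\}$, and Taylor's formula on $[-1,0]$ shows that this is $\simeq U_n$.

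\section{Variances in the Regular Case}\label{sec:reg}

In this section, we prove (P1)--(P3) and (iii) in the regular case, with ${\cal U}=\Theta$.

Since $K\asymp|\theta-\theta_0|^2$ on $\Theta$, we have $\lambda=d/2$ and $Z(t)\asymp t^{-d/2}$ as $t\to\infty$. This gives (P2).

Cover $\Theta$ by finitely many cubes on which the series in (A2) converge absolutely, the first being centered at $\theta_0$. Assign each $\theta$ to the first cube that contains it. Outside the first cube, $|\theta-\theta_0|$ is bounded below. Restricting each monomial to its piece and rescaling it, we obtain
\[
f(x,\theta)=-s(x)\cdot(\theta-\theta_0)+\sum_j\tilde a_j(x)\tilde\phi_j(\theta),
\]
with $|\tilde\phi_j|\le|\theta-\theta_0|^2$ and $\sum_j\|\tilde a_j\|_8<\infty$. Up to constant factors this is (P1).

Put $w=\sqrt n(\theta-\theta_0)$ and $\xi=\nu_n(s)$. Then $|w|\asymp r$ and $|\xi|\le cY$. Also $\EE[s(X)]=-\nabla K(\theta_0)=0$, so $\EE[\xi\xi^T]=I$. We have
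\begin{equation}\label{eq:local}
\begin{aligned}
\sqrt nf(x)&=-s(x)\cdot w+O(M(x)|w|^2/\sqrt n),\\
nK&=\tfrac12w^TJw+O(|w|^3/\sqrt n),\\
nK_n&=nK-\xi\cdot w+O(Y|w|^2/\sqrt n).
\end{aligned}
\end{equation}

Next we use the classical normal approximation of the posterior. Fix $y$, and on the event $\{Y\le y\}$ compare two functions of $w$,
\[
e^{-nK_n}\pi(\theta)1_\Theta(\theta)\qquad\mbox{and}\qquad e^{-w^TJw/2+\xi\cdot w}\pi(\theta_0).
\]
By eq.(\ref{eq:local}), their difference tends to zero uniformly over bounded $w$ and over the samples in this event. Both are at most $c_ye^{-c|w|^2}$, by eq.(\ref{eq:dens}), and the integral of the second is bounded below. Hence their normalized moments differ by $o(1)$. Since ${\rm Prob}(Y>y)\le cy^{-8}$, the posterior mean of $w$ is $J^{-1}\xi+o_p(1)$ and its covariance is $J^{-1}+o_p(1)$.

Substitute these into eq.(\ref{eq:local}), whose remainders contribute $o_p(1)$ by Lemma \ref{lem:mom}. The following relations then hold in probability, and hence in $L^2$ by eq.(\ref{eq:ui}):
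\begin{align*}
\av{nK}&\simeq\tfrac12(d+\xi^TJ^{-1}\xi),& Q_n&\simeq\tr(IJ^{-1}),\\
\av{nK_n}&\simeq\tfrac12(d-\xi^TJ^{-1}\xi),& n\VV_X[\av{f(X)}]&\simeq\xi^TJ^{-1}IJ^{-1}\xi.
\end{align*}
The left column gives (P3).

Put $\tau=\tr((IJ^{-1})^2)$. By Lemma \ref{lem:loo}, $\sigma_n^2\to\tau$, and up to an additive constant
\[
\Gamma_n\simeq\frac12\xi^TJ^{-1}\xi
=\frac1n\sum_{i<j}s(X_i)^TJ^{-1}s(X_j)+\frac1{2n}\sum_is(X_i)^TJ^{-1}s(X_i).
\]
All the summands are uncorrelated, and each one with $i<j$ has variance $\tau$. So the right side has variance $\binom n2\tau/n^2+O(1/n)$, and $\VV[\Gamma_n]\to\tau/2$. By eq.(\ref{eq:sum}), also $\VV[U_n]\to\tau/2$. Finally, eq.(\ref{eq:var}) becomes
\[
n^2\VV[B_n]=(\beta-\alpha)^2\frac\tau2+\alpha\beta\tau+o(1)=(\alpha^2+\beta^2)\frac\tau2+o(1).
\]
This proves the whole theorem in the regular case.

\section{Real Log Canonical Threshold in the Singular Case}\label{sec:sing}

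In this section, we prove (P1)--(P3) without regularity. We quote the resolution theorem \cite{Hironaka,Atiyah,BM}, on which the definition of $\lambda$ already rests.

\vskip3mm\noindent{\bf Resolution theorem.}
{\it Let finitely many functions be real analytic near a compact set $\Theta\subset\RR^d$, none vanishing on an open set. There is a proper analytic map $g$ from a $d$-dimensional real analytic manifold onto a neighborhood of $\Theta$, which is a diffeomorphism outside closed null sets, with the following property. In suitable coordinates centered at any given point, the Jacobian determinant of $g$ and the composition of each function with $g$ are monomials times nonvanishing analytic functions.}
\vskip3mm

Apply this to $K,\pi_0,\dots,\pi_l$. Cover the compact set $g^{-1}(\Theta)$ by finitely many coordinate cubes $|u_j|<\rho$ centered in it. Choose them so small that, for $|u_j|\le2\rho$, the monomial forms hold and the series of $f(\cdot,g(u))$ converges absolutely in $L^8$. Take a smooth partition of unity on $g^{-1}(\Theta)$ whose members are compactly supported in these cubes and positive at their centers.

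Each $\pi_j\circ g$ has constant sign on each open orthant of a cube. Keep the orthants that are mapped into $\Theta$, and substitute $\pm\rho u_j^2$ for $u_j$. We obtain a finite disjoint union ${\cal U}$ of copies of $[0,1]^d$. On each copy, in multi-index notation,
\[
K=v(u)u^{2k},\qquad d\mu=b(u)u^hdu.
\]
Here $v>0$ and $b\ge0$ are smooth, $b(0)>0$, and $b=0$ on the faces $u_j=1$.

\vskip3mm\noindent{\bf Proof of (P1).}
By (A3), $\|f(\cdot,u)\|_2\le cu_j^{k_j}$ for each $j$. Letting $u_j\to0$ shows that the series of $f$ has no term of degree less than $k_j$ in $u_j$. The series converges on a larger cube, so we can write
\begin{equation}\label{eq:series}
f(x,u)=u^k\sum_\gamma a_\gamma(x)\frac{u^\gamma}{1+|\gamma|},\qquad\sum_\gamma\|a_\gamma\|_8<\infty.
\end{equation}
Since $u^k\le c\sqrt K$, collecting the terms of all cubes gives (P1), up to a constant factor.

\vskip3mm\noindent{\bf Proof of (P2).}
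On a cube with $k\ne0$, let $\lambda'=\min_j(h_j+1)/(2k_j)$, and let $m'$ be the number of minimizing indices. Label the coordinates so that $j=1$ is one of them. We need only the classical order estimate
\begin{equation}\label{eq:order}
\int_{[0,1]^d}e^{-tu^{2k}}u^hdu\asymp t^{-\lambda'}(\log t)^{m'-1}\qquad(t\to\infty).
\end{equation}
To prove it, let $Z_1(t)$ be the same integral with the coordinate $u_1$ omitted. The substitution $y=tu_1^{2k_1}$ turns the left side into
\[
\frac{t^{-\lambda'}}{2k_1}\int_0^ty^{\lambda'-1}Z_1(y)\,dy.
\]
If $k_1$ is the only nonzero entry of $k$, then $Z_1(y)=ce^{-y}$. Otherwise we apply induction to $Z_1$. In both cases the last integral has a finite limit if $m'=1$, and it is of order $(\log t)^{m'-1}$ if $m'>1$.

On a cube, $\int K^zd\mu$ converges for $\Re z>-\lambda'$ and tends to infinity as $z\downarrow-\lambda'$. So the smallest $\lambda'$ is $\lambda$. Cubes with $k=0$ contribute exponentially little to $Z(t)$. Since $b(0)>0$, it follows that $Z(t)\asymp t^{-\lambda}(\log t)^{m-1}$, where $m$ is the largest $m'$ among the cubes with $\lambda'=\lambda$. This gives (P2).

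\vskip3mm\noindent{\bf Proof of (P3).}
Consider a cube with $\lambda'=\lambda$, so that $h_1+1=2k_1\lambda$. The function $K$ has the factor $u_1^{2k_1}$, and $K_n-K$ has the factor $u_1^{k_1}$. Differentiating $K=vu^{2k}$ and the series in eq.(\ref{eq:series}) gives
\[
u_1\partial_1(nK_n)=2k_1nK+k_1n(K_n-K)+O\bigl(u_1(r^2+Yr)\bigr).
\]
The first two terms sum to $k_1(nK+nK_n)$. The integral of $\partial_1(u_1u^hb\,e^{-nK_n})$ over the cube is zero, that is,
\[
\int\bigl\{u_1\partial_1(nK_n)-2k_1\lambda\bigr\}e^{-nK_n}d\mu=\int(\partial_1b)\,e^{-nK_n}u_1u^hdu.
\]
Combining these two equations with eq.(\ref{eq:dens}), we get
\[
\Bigl|\int(nK+nK_n-2\lambda)e^{-nK_n}d\mu\Bigr|\le cYe^{Y^2/2}\int e^{-nK/4}\,u_1u^hdu.
\]
The extra factor $u_1$ raises $h_1$, and so it lowers $m'$ or raises $\lambda'$. By eq.(\ref{eq:order}), the last integral is $o(Z(2n))$.

On every other cube, the same inequality holds without the factor $u_1$, directly from eq.(\ref{eq:dens}). The integral is again $o(Z(2n))$, because $\lambda'>\lambda$ or $k=0$. Sum over the cubes and divide by $\int e^{-nK_n}d\mu\ge e^{-Y^2/2}Z(2n)$. Then
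\[
|\av{nK+nK_n}-2\lambda|\le\varepsilon_nYe^{Y^2}
\]
with deterministic $\varepsilon_n\to0$. Since $Y$ is bounded in probability, (P3) follows, and the theorem is proved. \qed

\section{Discussion}\label{sec:disc}

In this section, we discuss two points. Neither is needed for the theorem.

\subsection{Comparison with the Earlier Proof}

The earlier route determines the limit of each loss and then takes its mean. For singular models, as summarized in \cite{Wreview}, it expands the state density by an inverse Mellin transform, constructs the renormalized posterior, passes to a Gaussian process, and shows that expectations converge. The theorem needs less than this. The sum $U_n+\Gamma_n$ has a deterministic limit, and its two terms have asymptotically equal means. For that reason the order estimate in eq.(\ref{eq:order}) is enough, and the limit of $Q_n$ is never needed in the singular case.

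For regular models, \cite{W2022} combines two expansions with $O_p$ remainders and the Gaussian limit of two score vectors. Such expansions determine variances only together with moment bounds. Here eq.(\ref{eq:dens}) supplies those bounds, and eq.(\ref{eq:var}) replaces the hold-out expansion. Part (i) even holds with $L^4$ in place of $L^8$ in (A2): one halves the exponent of every norm in section \ref{sec:cv}.

\subsection{Variances in the Singular Case}

The comparison of variances for singular models was left open in \cite{W2022}. The formulas above give an inequality. Its proof uses the projections of Hoeffding \cite{Hoeffding} and Efron and Stein \cite{ES}, which are applied to other cross validation schemes in \cite{OS}. Its last step quotes one further result: under (A1)--(A3), $\Gamma_n$ converges in law \cite[Lemma 1]{W2010}.

\begin{proposition}
Under {\rm(A1)--(A3)}, $\VV[B_n]\le\VV[C_n-L_{0,n}]+o(n^{-2})$ as $n_1\to\infty$.
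\end{proposition}

\begin{proof}
Let $F=-\log\int e^{-nK_n}d\mu$, which is in $L^2$ by (P1). Let $\EE_i$ be integration over $X_i$, and put $D_i=1-\EE_i$. Since $F-\kappa_i(1)$ does not depend on $X_i$, we have $D_iF=D_i\kappa_i(1)$. By Lemma \ref{lem:loo} and symmetry, $n\EE_i[\kappa_i(1)]\simeq\Gamma_n$ uniformly in $i$. Thus, by eq.(\ref{eq:sum}),
\[
\sum_iD_iF\simeq U_n-\Gamma_n\simeq2(\lambda-\Gamma_n).
\]
The $D_i$ are commuting orthogonal projections of $L^2$, so $\EE[D_iF\,D_jF]=\|D_iD_jF\|_2^2\ge0$. Dropping the terms with $i\ne j$ gives
\[
4\VV[\Gamma_n]+o(1)\ge\sum_i\|D_iF\|_2^2=\frac n{n-1}\sigma_{n-1}^2.
\]
Since $\Gamma_{n-1}\simeq\Gamma_n$ and $(\beta-\alpha)^2+4\alpha\beta=1$, eq.(\ref{eq:var}) yields $n^2\VV[B_n]\le\VV[\Gamma_{n_1}]+o(1)$.

Finally, $\Gamma_n^2$ is uniformly integrable, because $\Gamma_n\simeq R_n$ and $|R_n|\le cY^2$. By the quoted convergence in law, $\VV[\Gamma_n]$ has a limit. By eq.(\ref{eq:sum}), $\VV[U_n]$ has the same limit.
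\end{proof}

We have not shown that the improvement is strict for singular models.

\section{Conclusion}\label{sec:conc}

Under (A1)--(A3), we derived the mean of the adjusted cross validation in regular and singular cases, and its variance in the regular case, directly from the definitions. A bound on the posterior density, Taylor's formula, and an integration by parts take the place of the limit theory used before.

\begin{thebibliography}{99}

\bibitem{Atiyah}
Atiyah, M. F. Resolution of singularities and division of distributions. Communications on Pure and Applied Mathematics, Vol.23, pp.145--150, 1970.

\bibitem{BM}
Bierstone, E., Milman, P. D. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. Inventiones Mathematicae, Vol.128, pp.207--302, 1997.

\bibitem{ES}
Efron, B., Stein, C. The jackknife estimate of variance. Annals of Statistics, Vol.9, pp.586--596, 1981.

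\bibitem{Hironaka}
Hironaka, H. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. Annals of Mathematics, Vol.79, pp.109--326, 1964.

\bibitem{Hoeffding}
Hoeffding, W. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics, Vol.19, pp.293--325, 1948.

\bibitem{Kariya}
Kariya, N. Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response. arXiv:2612.41807.

\bibitem{MZ}
Marcinkiewicz, J., Zygmund, A. Sur les fonctions ind\'ependantes. Fundamenta Mathematicae, Vol.29, pp.60--90, 1937.

\bibitem{OS}
O'Connell, N. S., Speiser, J. L. A theory of cross-validation variance. arXiv:2611.14463, 2026.

\bibitem{W2009}
Watanabe, S. Algebraic geometry and statistical learning theory. Cambridge University Press, 2009.

\bibitem{W2010}
Watanabe, S. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. Journal of Machine Learning Research, Vol.11, pp.3571--3594, 2010.

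\bibitem{W2018}
Watanabe, S. Mathematical theory of Bayesian statistics. CRC Press, 2018.

\bibitem{W2022}
Watanabe, S. Mathematical theory of Bayesian statistics for unknown information source. arXiv:2206.05630, 2022.

\bibitem{Wreview}
Watanabe, S. Recent advances in algebraic geometry and Bayesian statistics. arXiv:2211.10049, 2022.

\end{thebibliography}
\end{document}
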